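# Guaranteed Reachability from a Single Observation: The Role of the Riemannian Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

The guaranteed reachable set of an unknown control system consists of the states reachable under all dynamics that match one observation and given Lipschitz bounds. On a manifold these bounds refer to parallel transport, so the set depends on the Riemannian metric. We ask how much the metric can contribute.

In dimension at least three, consider a bracket-generating system whose vector fields have unit length and bounded derivatives and are pairwise nonparallel. For large Lipschitz bounds, a uniformly small change of the metric, adapted to the system, makes any compact subset of the interior of the true reachable set guaranteed, with an arbitrarily small delay. Every closed manifold of dimension at least three has a metric for which one observation of a suitable two-input system guarantees that all states are reachable. On closed orientable surfaces other than the torus, no metric and no number of inputs achieves this.

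If the true Lipschitz constants are at most $\kappa<1$ times the assumed bounds, then geometry multiplies the Euclidean bound on the range of the guarantee by at most $\sqrt{\operatorname{artanh}(\kappa)/\kappa}$. This factor is optimal.

## 1. Introduction

After a fault, all that is known about a control system may be its velocities at the present state and bounds on how fast they vary. The states that remain provably reachable form the *guaranteed reachable set* (GRS), introduced by Ornik [2]. In Euclidean space, positive Lipschitz bounds make this set bounded. For a driftless underactuated system with unknown input directions, it has no interior.

Shafa and Ornik [1] carried the problem to Riemannian manifolds by measuring the variation of a vector field through parallel transport. In their underapproximation geometry is a cost, since the connection coefficients are subtracted from the guaranteed speed. But the connection also decides which systems are consistent with the data. This suggests a question that appears not to have been asked: *how much reachability can the metric itself guarantee?*

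Our main contribution is that in dimension $n\ge3$ it can guarantee almost everything. Under a nondegeneracy condition, a $C^0$-small change of metric forces every consistent system to be uniformly close to the true one on a prescribed bounded region (Theorem 1). For bracket-generating systems of pairwise nonparallel unit fields with bounded derivatives, the GRS then nearly fills the interior of the true reachable set (Theorem 2). On every closed manifold with $n\ge3$, a suitable metric and two inputs make the GRS the whole manifold. This fails on closed orientable surfaces of nonzero Euler characteristic (Theorem 3).

These metrics depend on the true system, so the results describe the information a metric can carry and are not an algorithm. Theorem 4 shows what is possible when the Lipschitz bounds are conservative. It gives a sharp outer bound on the GRS for all complete manifolds, with no curvature assumption.

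Our approach inserts thin layers into the metric. Each layer barely changes lengths, but it changes parallel transport along one curve, and so imposes an extra inequality on Lipschitz fields. We design the layers so that the true fields nearly attain equality. In the limit, the inequalities yield a Gronwall estimate for the difference between a consistent field and the true one.

Previous underapproximations [1–4], and the controller of [5], use velocities common to all consistent systems. They require full actuation or a known image of the input matrix. Our results need neither, and they apply even when the only common velocity away from the initial state is zero.

Two of our ingredients are classical. The stability of reachability under uniform perturbations goes back to Sussmann [6], and our version uses Krener's theorem [7]. Large changes of derivatives by small changes of values are the basis of Nash's corrugations [9]; see Bär and Hanke [10] for deformations localized near a subset. Parallel transport is stable under $C^1$-small changes of metric [11], so our perturbations are small only in $C^0$. Finally, the obvious route to a global guarantee is an orthonormal frame that is sufficiently close to parallel at the scale of the diameter. Among closed manifolds, only nilmanifolds have one [12].

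Section 2 states the problem. Section 3 describes the consistent vector fields for the perturbed metrics, and Section 4 gives the results on the GRS. Section 5 treats $SO(3)$ and one of its quotients. The longer proofs are in the Appendix.

**Notation.** We write $\langle\cdot,\cdot\rangle$, $|\cdot|$, $d$ and $\nabla$ for the inner product, norm, distance and Levi-Civita connection of a metric $h$, and $\|\cdot\|$ for the operator norm. A path $\gamma$ has length $\mathcal L(\gamma)$ and parallel transport $\mathcal P_\gamma$. We set $(a\wedge b)z=\langle a,z\rangle b-\langle b,z\rangle a$. For $0<\varepsilon<1/2$, an *$\varepsilon$-perturbation* of $h$ is a smooth metric $h'$ that equals $h$ outside a compact set and satisfies $(1-\varepsilon)h\le h'\le(1+\varepsilon)h$. Vector fields are *bracket generating* if they and their iterated Lie brackets span each tangent space.

## 2. Problem Statement

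We consider the system

$$\dot x=f(x)+G(x)u=g_0(x)+\sum_{l=1}^m u_l\,g_l(x),\qquad x(0)=x_0, \tag{1}$$

with measurable controls taking values in the closed unit ball $\mathcal U\subset\mathbb R^m$.

**Assumption 1.** The state space is a known smooth, connected, complete Riemannian manifold $(M^n,h)$.

**Assumption 2.** The values $v_l=g_l(x_0)$ and Lipschitz bounds $L_l\ge0$ for $g_l$, $0\le l\le m$, are known.

We call $(v_l,L_l)_l$ the *data*. Unlike [1], we do not assume that the image of $G(x)$ is known. The data are *driftless* if $v_0=0$ and $L_0=0$, which forces $f\equiv0$. The *active fields* $X_1,\dots,X_N$ are $g_1,\dots,g_m$ in the driftless case and $g_0,\dots,g_m$ otherwise.

### 2.1 Lipschitz Vector Fields

**Definition 1.** A vector field $V$ is *$L$-Lipschitz for $h$* if

$$|\mathcal P_\gamma V(\gamma(0))-V(\gamma(1))|\le L\,\mathcal L(\gamma)$$

for every $C^1$ path $\gamma:[0,1]\to M$.

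Equivalently, $V$ is locally Lipschitz and $\|\nabla V\|\le L$ almost everywhere. A system $(\hat f,\hat G)$ is *consistent* if each $\hat g_l$ is $L_l$-Lipschitz and $\hat g_l(x_0)=v_l$. As in [2, 3], consistent systems need not be smooth. They form the set $\mathcal D_{con}$.

### 2.2 Guaranteed Velocities and Guaranteed States

Let $\mathcal R^{f,G}(T,x_0)$ be the set of states that (1) can reach at some time $t\le T$.

**Definition 2** ([1]). The *guaranteed velocity set* and the *guaranteed reachable set* are

$$\mathcal V^{\mathcal G}_x=\bigcap_{\mathcal D_{con}}\big(\hat f(x)+\hat G(x)\mathcal U\big),\qquad \mathcal R^{\mathcal G}_h(T,x_0)=\bigcap_{\mathcal D_{con}}\mathcal R^{\hat f,\hat G}(T,x_0).$$

Suppose that some $v_l$ is nonzero, and that $L_l>0$ whenever $v_l\neq0$. We then define the *Euclidean horizon*

$$r_0=\max\{|v_l|/L_l: v_l\ne0\}.$$

**Remark 1.** In Euclidean space the fields $(1-L_l|x-x_0|/|v_l|)_+v_l$, read as zero if $v_l=0$, are consistent. Hence the GRS lies within distance $r_0$ of $x_0$. Constant fields are also consistent, so for driftless data the GRS lies in an affine subspace of dimension at most $m$.

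**Problem Statement.** Determine how large the choice of metric can make the GRS, compared with the true reachable set and with the Euclidean horizon.

## 3. Consistent Vector Fields

Fix smooth vector fields $X_1,\dots,X_N$ and a number $L$. For a unit vector $\xi\in T_xM$ and a symmetric endomorphism $S$ of $T_xM$, set

$$C_{\xi,S}(w,z)=\langle\xi,w\rangle Sz+\langle\xi,z\rangle Sw-\langle Sw,z\rangle\xi. \tag{2}$$

This is the change in the connection when the derivative of the metric changes by $2\xi\otimes S$.

**Definition 3.** The pair $(\xi,S)$ is a *probe* at $x$. It is *admissible* if

$$\|\nabla X_k+C_{\xi,S}(\cdot,X_k)\|\le L\quad\text{at }x,\text{ for all }k.$$

A field $V$ differentiable at $x$ *passes* the probe if $|\nabla_\tau V+C_{\xi,S}(\tau,V)|\le L$ for every unit vector $\tau\perp\xi$.

One sequence of metrics enforces, in the limit, all admissible probes of bounded size.

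**Lemma 1.** *Let $n\ge3$ and $\sup_M\|\nabla X_k\|<L$ for all $k$. Let $\Omega\subset M$ be open and relatively compact, and let $R>0$. There are smooth metrics $h_j$, equal to $h$ outside $\Omega$ and converging uniformly to $h$, with the following properties.*

*(a) $\sup_M\|\nabla^{h_j}X_k\|_{h_j}<L$ for all $j,k$.*

*(b) Suppose that, for infinitely many $j$, $V_j$ is $L$-Lipschitz for $h_j$, and that these fields agree at $x_0$. Then a subsequence converges locally uniformly to a locally Lipschitz field $V$. At each point of $\Omega$ where $V$ is differentiable, it passes every admissible probe with $\|S\|\le R$.*

We next find admissible probes for which one chosen field $X=X_l$ attains equality.

**Definition 4.** Suppose $|X|=1$ at $x$. A pair $(\tau,\eta)$ of unit vectors with $\eta\perp X$ is *$\alpha$-good* if

$$|\langle\tau,X\rangle|>\alpha,\qquad|\langle\tau,\eta\rangle|>\alpha,\qquad|X-PX|>\alpha,\qquad|PX_k|<(1-\alpha)|PX|\quad(k\ne l),$$

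where $P$ is the orthogonal projection onto $\operatorname{span}(\tau,\eta)$.

The first inequality keeps $\tau$ away from $\pm\eta$. Thus $P$ is a locally Lipschitz function of the pair, with a constant depending only on $\alpha$. Goodness is unaffected by changing the sign of $\tau$ or $\eta$.

**Lemma 2.** *Suppose that at $x$ we have $|X|=1$, $|X_k|\le1$ and $\|\nabla X_k\|\le\Lambda$ for all $k$. Let $(\tau,\eta)$ be $\alpha$-good, and let $L$ be sufficiently large in terms of $\alpha$ and $\Lambda$. Set*

$$c=\langle\nabla_\tau X,X\rangle,\qquad a=cX+\sqrt{L^2-c^2}\,\eta,\qquad B=\frac{\tau\wedge(a-\nabla_\tau X)}{\langle\tau,X\rangle}.$$

*Then $\nabla_\tau X+BX=a$, and there is an admissible probe with $\xi\perp\tau$, $C_{\xi,S}(\tau,\cdot)=B$ and $\|S\|\le C(\alpha,\Lambda)L$.*

These probes control the growth of $V-X$ in every direction in which $|X|$ decreases. Let $z^\perp$ denote the component of $z$ orthogonal to $X$.

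**Lemma 3.** *Given $n\ge3$, $N$, $\beta\in(0,1)$ and $\Lambda$, there are constants $L_1,\mu,C$ with the following property. Suppose that at $x$*

$$\tfrac12\le|X|\le2,\qquad|X_k|\le|X|,\qquad\|\nabla X_k\|\le\Lambda,\qquad|\langle X_k,X\rangle|\le(1-\beta)|X|^2\quad(k\ne l),$$

*and that $e=\operatorname{grad}|X|$ is nonzero with $|\langle e,X\rangle|\le(1-\beta)|e||X|$. Let $L\ge L_1$, and let $V$ pass all admissible probes at $x$ with $\|S\|\le CL$. Put $W=V-X$ and $q(z)=\mu|z^\perp|-\langle z,X\rangle/|X|$. Then, at $x$,*

$$|W|\le q(W),\qquad q(\nabla_vW)\le\frac{CL^2}{|\langle e,v\rangle|}\,|W|\quad\text{for all unit }v\text{ with }\langle e,v\rangle<0. \tag{3}$$

A small conformal change makes $|X_l|$ decrease along curves leading from $x_0$ to a fine net of points. Integrating (3) along these curves gives the central result.

**Theorem 1.** *Given $n\ge3$, $N$, $\beta\in(0,1)$ and $\Lambda$, there is $L_0$ with the following property. Let $L\ge L_0$, and let $X_1,\dots,X_N$ be smooth fields on $(M^n,h)$ with $\sup_M\|\nabla X_k\|<L$. Let $U_1,\dots,U_N$ be connected, relatively compact open sets containing $x_0$ such that, on $U_l$,*

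$$|X_l|=1,\qquad|X_k|\le1,\qquad\|\nabla X_k\|\le\Lambda\quad(\text{all }k),\qquad|\langle X_k,X_l\rangle|\le1-\beta\quad(k\ne l). \tag{4}$$

*Then for every $\varepsilon$ there is an $\varepsilon$-perturbation $h'$ of $h$ such that:*

*(a) $\sup_M\|\nabla^{h'}X_k\|_{h'}<L$ for all $k$;*

*(b) for each $l$, every field $V$ that is $L$-Lipschitz for $h'$ and has $V(x_0)=X_l(x_0)$ satisfies $|V-X_l|_{h'}\le\varepsilon$ on $U_l$.*

The fields are not altered, and $L_0$ does not depend on the sets $U_l$. These sets may extend arbitrarily far beyond the Euclidean horizon $1/L$.

## 4. Reachable Set

To pass from vector fields to reachable states, we use a version of Sussmann's stability argument [6].

**Lemma 4.** *Let the active fields of (1) be smooth and bracket generating on an open set $U\ni x_0$. Let $K$ be a compact subset of the interior of the set of states reachable within time $T$ by trajectories staying in $U$, and let $T'>T$. There is $\varepsilon_0>0$ such that the following holds. If the active fields are replaced by locally Lipschitz fields within $\varepsilon_0$ of them on $U$, the new system reaches all of $K$ within time $T'$.*

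**Theorem 2.** *Let $n\ge3$. Suppose the active fields of (1) are smooth, bracket generating, of unit length and pairwise nonparallel at every point, with bounded covariant derivatives. Let $T<T'$, and let $K\subset\operatorname{int}\mathcal R^{f,G}(T,x_0)$ be compact. Assign to all active fields a sufficiently large common bound $L$. Then for every $\varepsilon$ there is an $\varepsilon$-perturbation $h'$ of $h$ for which the system is consistent and*

$$K\subset\mathcal R^{\mathcal G}_{h'}(T',x_0)\subset\mathcal R^{f,G}(T',x_0).$$

*Proof.* Speeds are bounded, so an open ball $U$ about $x_0$ contains all trajectories of duration at most $T$. By compactness of $\overline U$, condition (4) holds with all $U_l=U$ and some $\beta,\Lambda$. Apply Theorem 1, with $\varepsilon$ decreased below $\varepsilon_0/2$, and then Lemma 4. ∎

On a closed manifold, Theorem 2 applies to every smooth bracket-generating system with pointwise linearly independent active fields: take for $h$ a metric making them orthonormal. Many manifolds have no nowhere-vanishing field at all. This obstructs a global guarantee on orientable surfaces, but not in higher dimensions.

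**Theorem 3.** *Let $M$ be closed and connected, and let $x_0\in M$.*

*(a) Let $n\ge3$. For every metric $h$ and every $\varepsilon$, there are an $\varepsilon$-perturbation $h'$, driftless data with $m=2$ that are consistent with a smooth system, and $T<\infty$ such that $\mathcal R^{\mathcal G}_{h'}(T,x_0)=M$.*

*(b) Let $M$ be an orientable surface other than the torus. For every metric $h$, every $m$ and all data with $\mathcal D_{con}\ne\emptyset$, some state lies outside $\mathcal R^{\mathcal G}_h(T,x_0)$ for all $T$.*

**Remark 2.** Two inputs are necessary in (a), since a driftless single-input system stays on one curve. On a flat two-dimensional torus, driftless data with orthonormal $v_1,v_2$ and small bounds keep $\hat G$ uniformly invertible, so the torus does admit a global guarantee. Theorem 3 therefore settles the question for all closed orientable manifolds of dimension at least two.

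**Remark 3.** Let the data be driftless with $m<n$, and suppose $\sup\|\nabla g_l\|<L_l$ for $1\le l\le m$. Every small change of $G(x)$ at a point $x\ne x_0$ is then realized by a consistent system. Hence $\mathcal V^{\mathcal G}_x=\{0\}$, and the inclusion $\dot x\in\mathcal V^{\mathcal G}_x$ reaches only $x_0$. This applies to the data constructed for Theorem 3(a), whose GRS is all of $M$.

The next theorem gives the exact limit on such gains when the bounds are conservative. Define

$$H(\kappa)=\sqrt{\frac{\operatorname{artanh}\kappa}{\kappa}},\qquad H(0)=1.$$

**Theorem 4.** *Let $0<\kappa<1$.*

*(a) Let $(M,h)$ be any complete manifold, and let the data have Euclidean horizon $r_0$. Suppose that in some consistent system each $g_l$ is $\kappa L_l$-Lipschitz. Then*

$$d(x_0,y)<H(\kappa)\,r_0\qquad\text{for all }T\text{ and all }y\in\mathcal R^{\mathcal G}_h(T,x_0).$$

*(b) No smaller number can replace $H(\kappa)$, even for driftless data with $m=n=2$.*

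**Remark 4.** If the bounds are twice the true constants, geometry extends the horizon by less than 5%, since $H(1/2)=\sqrt{\ln3}$. A guaranteed state at distance $Dr_0$ with $D\ge2$ forces $\kappa>1/2$ and $\operatorname{artanh}\kappa>\kappa D^2$. Hence $1-\kappa<2e^{-D^2}$, so long-range guarantees need extremely accurate bounds. The proof of (a) only multiplies each $g_l$ by a scalar function. The bound therefore persists when the fields are known to lie in a given distribution, as in [1].

## 5. Examples

Give the sphere $S^3$ of unit quaternions its round metric. The fields $E_1(q)=q\mathbf i$, $E_2(q)=q\mathbf j$ and $E_3(q)=q\mathbf k$ are orthonormal, and $\|\nabla E_a\|=1$. They descend to every quotient $\Gamma\backslash S^3$ by a finite subgroup. We take the true system to be $\dot x=u_1E_1+u_2E_2$, with $x_0=[1]$ and driftless data.

### 5.1 The Rotation Group

Let $M=SO(3)=\{\pm1\}\backslash S^3$, and let $L_1,L_2\ge1$. Let $\iota$ be the isometric reflection in the projective plane through $x_0$ tangent to $v_1,v_2$. The fields $(E_a+\iota_*E_a)/2$, $a=1,2$, are consistent and tangent to that plane. So for the standard metric the GRS has no interior.

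On the other hand, $[E_1,E_2]=2E_3$, so the true system reaches all of $SO(3)$ in finite time. By Theorem 2 with $K=M$, for large bounds there are metrics arbitrarily $C^0$-close to the standard one whose GRS is all of $SO(3)$.

### 5.2 The Attitude of a Cube

A global guarantee with two inputs also occurs for a standard metric, with 10% slack in the bounds. Let $\Gamma$ be the binary octahedral group, so that $M=\Gamma\backslash S^3$ is the space of attitudes of an unmarked cube. Every point of $M$ lies within

$$\rho=\arccos\frac{2+\sqrt2}{4}<0.5481$$

of $x_0$. Here $2\rho\approx62.8^\circ$ is the maximal disorientation angle of two cubes [13].

**Proposition 1.** *For this manifold and $L_1=L_2=1.1$, we have $\mathcal R^{\mathcal G}_h(T,x_0)=M$ for some $T$.*

*Proof.* Let $\hat g_1,\hat g_2$ be consistent. We claim that $\hat g_1,\hat g_2,E_3$ are everywhere independent. Otherwise, some unit vector $\nu$ at a point $x$ is orthogonal to all three. Let $e_a$ be the parallel transport of $E_a(x_0)$ along a minimizing geodesic to $x$.

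For $a=1,2$ we have $|\langle\nu,e_a\rangle|\le1.1\rho$. So the component of $\nu$ orthogonal to $e_3$ has length at most $1.1\sqrt2\rho<0.853$. But the angle between $E_3(x)$ and $e_3$ is at most $\rho$, so this length is at least $\cos\rho>0.853$. This proves the claim.

Lift the fields to $S^3$. Their span is transverse to the Hopf fibration $\pi:S^3\to S^2$ generated by $E_3$. Every piecewise smooth path in $S^2$ thus has a unique lift tangent to this span from each initial point in the fibre. After rescaling time, the lift is a trajectory.

We now use the classical winding argument for circle bundles (compare [14]). Sweep $S^2$ once by circles through $\pi(1)$, beginning and ending with the constant loop. The endpoints of their lifts from $1$ form a loop in the fibre. Its class is the image of a generator under the isomorphism $\pi_2(S^2)\to\pi_1(S^1)$, so it covers the fibre. Every other point is joined to this fibre by the lift of a geodesic.

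Finally, $\mathcal D_{con}$ is compact in the uniform topology. The transversality, and hence the time bound, is therefore uniform. ∎

## 6. Conclusion and Future Work

In dimension at least three, and under the hypotheses of Theorem 2, the metric can carry enough information for one observation to certify nearly all of the interior of the true reachable set. Theorem 4 gives the exact limit on the range of such a certificate in terms of the slack in the Lipschitz bounds.

We have not classified the nonorientable surfaces that admit a global guarantee. Nor do we control the curvature of the metrics in Theorem 1. It would be useful to know the best guarantee under a curvature bound, and the largest slack with which a given closed manifold admits a global guarantee.

## Appendix

### A.1 Proofs of Supporting Lemmata

**Proof of Lemma 1.** A *test* is a smooth embedded arc $\gamma:[0,1]\to\Omega$ with a smooth family of probes $(\xi,S)$ along it, such that $\xi\perp\dot\gamma$, $\|S\|<R$, and the admissibility inequalities are strict. The space of tests is separable in the $C^1$ topology, so we may fix a dense sequence. For each $j$, perturb the first $j$ tests by less than $1/j$ so that their arcs are disjoint. This is possible because $n\ge3$.

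*The layers.* For each of these tests, choose a function $s$ near the arc with $s=0$ and $\operatorname{grad}s=\xi$ on the arc. Such a function exists because $\xi\perp\dot\gamma$. Extend $S$ smoothly. Choose a cutoff $\chi$ with values in $[0,1]$, equal to $1$ near the arc. Take the supports disjoint, contained in $\Omega$, and so small that on them

$$|\operatorname{grad}s|\le2,\qquad\|S\|<R,\qquad\|\nabla X_k+C_{\operatorname{grad}s,S}(\cdot,X_k)\|<L.$$

On each support put

$$h_j=h+2\chi\,\delta\tanh(s/\delta)\,\langle S\cdot,\cdot\rangle,$$

and put $h_j=h$ elsewhere. As $\delta\to0$ with $j$ fixed, $h_j=h+O(\delta)$. The Koszul formula gives

$$\nabla^{h_j}-\nabla=\chi\operatorname{sech}^2(s/\delta)\,C_{\operatorname{grad}s,S}+O(\delta).$$

The scalar coefficient lies in $[0,1]$. By convexity of the operator norm, (a) holds for small $\delta$. We also take $\delta$ so small that $\|h_j-h\|\le1/(2j)$ and $\|\nabla^{h_j}-\nabla\|\le6R+1$. On the arcs themselves, $h_j=h$ and $\nabla^{h_j}=\nabla+C_{\xi,S}$ exactly.

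*The limit.* The fields $V_j$ in (b) are locally uniformly bounded. By the bound on the connections, they are locally equi-Lipschitz. Arzelà–Ascoli gives a locally Lipschitz limit $V$ of a subsequence.

For a test, let $\mathcal Q$ be transport along its arc with respect to $\nabla+C_{\xi,S}$. By Definition 1, $V_j$ satisfies

$$|V_j(\gamma(1))-\mathcal QV_j(\gamma(0))|\le L\,\mathcal L(\gamma) \tag{5}$$

for each test built into $h_j$. Both sides are continuous in the test. Hence $V$ satisfies (5) for every test of the dense sequence, and so for every test.

Let $V$ be differentiable at $x\in\Omega$. Let $(\xi,S)$ be an admissible probe at $x$ with $\|S\|\le R$, and let $\tau\perp\xi$ be a unit vector. For $0<\theta<1$, the probe $(\xi,\theta S)$ is strictly admissible by convexity. Extended by parallel transport, it defines a test on every sufficiently short geodesic from $x$ in direction $\tau$. Divide (5) by the length and let the length tend to zero. This gives $|\nabla_\tau V+\theta C_{\xi,S}(\tau,V)|\le L$. Now let $\theta\to1$. ∎

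**Proof of Lemma 2.** All $O(\cdot)$ constants depend only on $\alpha$ and $\Lambda$. Write $D=\nabla X$ and $y=a-D\tau$. Then $y\perp X$, so $BX=y$, which is the first assertion.

Since $y=L\eta+O(1)$, the pair $(\tau,\eta')$ with $\eta'=y/|y|$ is $\alpha/2$-good for large $L$. From now on, $\Pi=\operatorname{span}(\tau,\eta')$ and $P$ is the projection onto $\Pi$. Let $\xi\in\Pi$ be a unit vector orthogonal to $\tau$. Then $B=\lambda\,\xi\wedge\tau$ for a scalar $\lambda$ with

$$|\lambda||PX|=|BX|=L+O(1).$$

As $|PX|>\alpha$, we have $\lambda=O(L)$. Comparing the orthonormal bases $(\xi,\tau)$ and $(PX/|PX|,\eta')$ of $\Pi$ gives

$$|\langle\xi,X\rangle|=|PX||\langle\tau,\eta'\rangle|\ge\frac{\alpha^2}2,\qquad|\langle\xi,\eta'\rangle|=\frac{|\langle\tau,X\rangle|}{|PX|}\ge\alpha. \tag{6}$$

We take

$$S=\lambda P+\sigma+\tfrac12(\xi b^T+b\xi^T),$$

where the vector $b$ and the symmetric map $\sigma$, vanishing on $\Pi$, are to be chosen. Identify $\Pi$ with $\mathbb C$ by $\xi=1$ and $\tau=i$. Substitution in (2) gives

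$$C_{\xi,S}(w,z)=\lambda\,(Pw)(Pz)+C_{\xi,\sigma}(w,z)+\langle\xi,w\rangle\langle\xi,z\rangle b, \tag{7}$$

where the first term is a complex product. In particular $C_{\xi,S}(\tau,z)=\lambda iPz=Bz$. Put $A=D+C_{\xi,S}(\cdot,X)$, so that $A\tau=a$ and $|a|=L$.

*Choice of $\sigma$.* For $w\perp\Pi$, (7) gives

$$\langle Aw,a\rangle=\langle w,D^Ta+\sigma z_0\rangle,\qquad z_0=(I-P)\big(\langle\xi,X\rangle a-\langle\xi,a\rangle X\big).$$

Here $(I-P)a=(I-P)D\tau=O(1)$. By (6) and goodness, $|z_0|\ge\alpha^2L/2-O(1)$. Also $|D^Ta|\le\Lambda L$. We can therefore choose $\sigma$ to be a multiple of a symmetric orthogonal map of $\Pi^\perp$, with $\sigma z_0=-(I-P)D^Ta$ and $\|\sigma\|=O(1)$. Then $Aw\perp a$ and $|Aw|=O(|w|)$ for all $w\perp\Pi$.

*Choice of $b$.* By (7), $A\xi=\lambda PX+\langle\xi,X\rangle b+O(1)$, where the last term does not depend on $b$. Set $\theta=\alpha^3/8$. Choose $b$ so that $A\xi$ is the component of $(1-\theta)\lambda PX$ orthogonal to $a$. The component along $a$ is $O(1)$, because $\langle PX,a\rangle=\langle PX,D\tau\rangle=O(1)$. So (6) yields $|b|\le\alpha L/4+O(1)$. In particular $\|S\|=O(L)$.

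*Admissibility.* The map $A$ sends $\tau$ to $a$. It sends $\tau^\perp$ into $a^\perp$, with norm at most $(1-\theta)L+O(1)$. Hence $\|A\|=L$ for large $L$. For $k\ne l$, (7) gives

$$\|\nabla X_k+C_{\xi,S}(\cdot,X_k)\|\le|\lambda||PX_k|+|b|+O(1)\le\Big(1-\frac\alpha2+\frac\alpha4\Big)L+O(1)<L.\qquad∎$$

**Proof of Lemma 3.** Dividing all fields and $L$ by the number $|X(x)|$ affects only the constants. So assume $|X|=1$ at $x$. Then $\langle\nabla_vX,X\rangle=\langle e,v\rangle$ for all $v$.

*Step 1: a good pair with $\tau\perp e$.* No $X_k$ with $k\ne l$ equals $\pm X$. Since $n\ge3$, some plane through $X$ contains none of those $X_k$, $k\ne l$, that have length one. Its projection satisfies $|PX_k|<|PX|$ for all $k\ne l$, and so do the projections onto nearby planes.

Among these nearby planes, choose one that does not contain $X$ and for which $PX$ and $Pe$ are neither parallel nor orthogonal. This is possible because each requirement is the nonvanishing of an analytic function on the connected Grassmannian. None of these functions is identically zero, as $e$ and $X$ are independent. Unit vectors $\tau_0\perp e$ and $\eta_0\perp X$ in this plane form a good pair for some positive parameter.

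Nearby configurations $(X_1,\dots,X_N,e/|e|)$ have nearby good pairs with $\tau_0\perp e$. The configurations allowed by the hypotheses form a compact set. We may thus take $(\tau_0,\eta_0)$ to be $2\alpha$-good with $\alpha=\alpha(n,N,\beta)>0$. There is $r=r(\alpha)\in(0,1)$ such that $(\tau,\eta)$ is $\alpha$-good whenever the unit vector $\tau$ is within $r$ of $\pm\tau_0$ and the unit vector $\eta\perp X$ is within $r$ of $\pm\eta_0$.

*Step 2: the basic inequality.* Let $(\tau,\eta)$ be $\alpha$-good. Let $a_\pm,B_\pm$ be given by Lemma 2 for $(\tau,\pm\eta)$. Since $V$ passes the corresponding probes,

$$|a_\pm+\nabla_\tau W+B_\pm W|\le L=|a_\pm|.$$

Therefore

$$\langle a_\pm,\nabla_\tau W+B_\pm W\rangle\le0. \tag{8}$$

*Step 3: the first inequality in (3).* For the pair $(\tau_0,\eta_0)$ we have $c=0$ and $a_\pm=\pm L\eta_0$. Adding the two inequalities (8) eliminates the derivative and gives

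$$\langle\nu,W\rangle\le0,\qquad\nu=\frac{\tau_0-\langle\tau_0,\eta_0\rangle\eta_0}{\langle\tau_0,X\rangle}.$$

As $\langle\nu,X\rangle=1$ and $|\nu|\le1/\alpha$, we get $\langle W,X\rangle\le|W^\perp|/\alpha$. With $\mu=1+2/\alpha$, it follows that $q(W)\ge|W^\perp|+|\langle W,X\rangle|\ge|W|$.

*Step 4: the second inequality in (3).* Let $\tau$ be a unit vector within $r$ of $\pm\tau_0$, with $c=\langle e,\tau\rangle<0$. Put $z=\nabla_\tau W$. There is a unit vector $\eta\perp X$ within $r$ of $\eta_0$ such that $|\langle\eta,z\rangle|\ge r|z^\perp|/3$. Indeed, if $z^\perp\neq0$, normalize one of the vectors $\eta_0\pm\frac r2z^\perp/|z^\perp|$.

Since $\|B_\pm\|\le2L/\alpha$ for large $L$, (8) gives

$$\frac r3\sqrt{L^2-c^2}\,|z^\perp|-|c|\langle z,X\rangle\le\frac{2L^2}\alpha|W|.$$

We have $|c|\le\Lambda$. So for $L_1$ large, the coefficient of $|z^\perp|$ is at least $\mu|c|$. Thus

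$$q(\nabla_\tau W)\le\frac{2L^2}{\alpha|c|}|W|. \tag{9}$$

Now let $v$ be a unit vector with $\langle e,v\rangle<0$, and put $w_\pm=\pm\tau_0+\frac r2v$. Then $\frac12\le|w_\pm|\le\frac32$ and $\langle e,w_\pm\rangle=\frac r2\langle e,v\rangle$. Hence (9) applies to both $w_\pm/|w_\pm|$. Since $v=(w_++w_-)/r$ and $q$ is sublinear, the claim follows. ∎

**Proof of Lemma 4.** We use Krener's theorem in the following form ([7]; [8, Chapter 8]). For a bracket-generating family of smooth fields and a point $y$, there are members $Y_1,\dots,Y_n$ and an arbitrarily small $t^*\in(0,\infty)^n$ such that $t\mapsto e^{t_nY_n}\cdots e^{t_1Y_1}y$ has rank $n$ at $t^*$.

Fix $y\in K$ and apply this to the time-reversed system. We obtain fields $F_i=f+Gu^i$ such that $\Psi(t)=e^{-t_nF_n}\cdots e^{-t_1F_1}y$ has rank $n$ at $t^*$. Take $t^*$ so small that $\sum t_i^*<T'-T$, the flows stay in $U$, and $z=\Psi(t^*)$ is reachable in $U$ within time $T$.

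Put $\Theta_t=e^{t_1F_1}\cdots e^{t_nF_n}$. Differentiating $\Theta_t(\Psi(t))=y$ shows that $t\mapsto\Theta_t(z)$ has rank $n$ at $t^*$. It thus maps a small closed ball about $t^*$ diffeomorphically onto a neighborhood of $y$.

Apply to the new system the control that steers the original one to $z$, followed by $u^n,\dots,u^1$ for times $t_n,\dots,t_1$. The endpoint is continuous in $t$. By Gronwall's inequality it lies within $O(\varepsilon_0)$ of $\Theta_t(z)$, with a constant depending only on the original system and these trajectories. For small $\varepsilon_0$, Brouwer's theorem shows that the endpoints cover a neighborhood of $y$ that does not depend on the new system. Finitely many such neighborhoods cover $K$. ∎

### A.2 Proof of Theorem 1

Decrease $\beta$, in terms of $n$ and $N$ only, so that $2N$ spherical caps of angular radius $\arccos(1-\beta)$ cannot cover the unit sphere. Then some unit vector $e_0\in T_{x_0}M$ has $|\langle e_0,X_l\rangle|<1-\beta$ for all $l$. Let $L_0$ be the constant $L_1$ of Lemma 3 for $(n,N,\beta,\Lambda+1)$.

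Choose pairwise disjoint finite sets $F_l\subset U_l\setminus\{x_0\}$ such that each point of $U_l$ is within $\varepsilon/(8L)$ of $F_l$.

*Step 1: arcs.* Join $x_0$ to each point of $F_l$ by a smooth embedded arc in $U_l$. Give all the arcs distinct initial directions close to $e_0$. Since $n\ge3$, general position lets us assume that the arcs meet only at $x_0$, and that the arcs ending in $F_l$ are nowhere tangent to $X_l$.

*Step 2: a conformal factor.* We construct a smooth, compactly supported function $\phi$ such that, along each arc $\gamma$ ending in $F_l$,

$$d\phi(\dot\gamma)>0,\qquad|\langle\operatorname{grad}\phi,X_l\rangle|<(1-\beta)|\operatorname{grad}\phi|. \tag{10}$$

Let $\mathbf n(t)$ be the normalized component of $\dot\gamma(t)$ orthogonal to $X_l$. Define $k_0$ by $k_0/\sqrt{1+k_0^2}=1-\beta$, and put

$$\mathcal C_t=\{e\in T_{\gamma(t)}M:\ \langle e,\dot\gamma\rangle>0,\ \ |\langle e,X_l\rangle|<k_0\langle e,\mathbf n\rangle\}.$$

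This cone is open and convex, and it contains $\mathbf n(t)$. Any gradient lying in it satisfies (10). Moreover $e_0\in\mathcal C_0$, because the initial direction is close to $e_0$.

Take a function $\phi_0$ with $\phi_0(x_0)=0$ and gradient $e_0$ at $x_0$. A partition of unity in $t$ gives a smooth section $e(t)\in\mathcal C_t$ that equals $\operatorname{grad}\phi_0$ for small $t$. Along each arc, prescribe the value $\int_0^t\langle e,\dot\gamma\rangle$ and the gradient $e(t)$. These prescriptions are realized by $\phi_0$ near $x_0$, and by a smooth local function near every other point of an arc. A partition of unity on $M$ produces $\phi$.

Let $\tilde h=e^{-2\delta\phi}h$. For small $\delta>0$, it is an $\varepsilon/2$-perturbation of $h$. The norms $\|\tilde\nabla X_k\|_{\tilde h}$ still have supremum less than $L$ on $M$, and they are at most $\Lambda+1$ on each $U_l$. On $U_l$ we have $|X_l|_{\tilde h}=e^{-\delta\phi}\in[\frac12,2]$. Angles and ratios of lengths at each point are unchanged.

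By (4) and (10), the hypotheses of Lemma 3 on the fields $X_k$ hold for $\tilde h$ near each arc ending in $F_l$. Also, $|X_l|_{\tilde h}$ has negative derivative along that arc.

*Step 3: uniqueness in the limit.* Apply Lemma 1 to $\tilde h$, with $\Omega=\bigcup U_l$ and $R=CL$, to obtain metrics $h_j$. Let $V$ be a limit as in Lemma 1(b) with $V(x_0)=X_l(x_0)$. We show that $W=V-X_l$ vanishes on $F_l$. In this step all norms and derivatives refer to $\tilde h$.

Extend the velocity of an arc ending in $F_l$ to a smooth field $Y$. On a neighborhood of the arc, $d|X_l|(Y)$ is bounded above by a negative constant. The function $E=q(W)$ is locally Lipschitz there. By (3) and continuity, $E\ge|W|$. Since $X_l/|X_l|$ is smooth, (3) also gives, almost everywhere,

$$dE(Y)\le q(\tilde\nabla_YW)+C'|W|\le C''E.$$

By Fubini's theorem in a flow box, $e^{-C''t}E$ is nonincreasing along almost every flow line of $Y$. By continuity, this holds along every flow line, including the arc. As $E(x_0)=0$, we obtain $W=0$ on the arc.

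*Step 4: conclusion.* For large $j$ and each $l$, every field $V$ that is $L$-Lipschitz for $h_j$ with $V(x_0)=X_l(x_0)$ satisfies $|V-X_l|_{h_j}\le\varepsilon/2$ on $F_l$. Otherwise, Lemma 1(b) would produce a limit contradicting Step 3.

Take $h'=h_j$ with $j$ also so large that $h'$ is an $\varepsilon$-perturbation of $h$. Part (a) is Lemma 1(a). The function $|V-X_l|_{h'}$ is $2L$-Lipschitz for the distance of $h'$. Each point of $U_l$ is within $h'$-distance $\varepsilon/(4L)$ of $F_l$. This proves (b). ∎

### A.3 Proof of Theorem 3

**Part (a).** We build a robustly controllable pair of fields and then modify it so that Theorem 1 applies.

*Step 1: a model system.* Take a Morse function $\varphi$ for which $x_0$ is a regular point. Write $Q_r=(-r,r)^n$. After an affine rescaling of $\varphi$, there are coordinates $(x^1,\dots,x^n)$, with range containing $\overline Q_6$, in which $x_0=(\frac52,0,\dots,0)$ and $\varphi$ is the second coordinate $x^2$. Put

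$$O=(2,3)\times(-3,3)^{n-1}.$$

The set $M\setminus\overline O$ is connected. So we may compose $\varphi$ with a diffeomorphism equal to the identity near $\overline O$, and assume that all its critical points lie in $Q_1$.

By a partition of unity, there is a smooth field $Z_1$ such that:

- $|Z_1|\le1$ on $M$;
- $|Z_1|=1$ and $d\varphi(Z_1)>0$ on $M\setminus Q_1$;
- near $\overline O$, $Z_1$ is a positive multiple of $\sum_{i=2}^n(x^1)^{i-2}\partial_i$.

Let $Z_2$ be a smooth nonnegative multiple of $\partial_1$, supported in $Q_4$, with $|Z_2|\le1$ everywhere and $|Z_2|=1$ on $\overline Q_3$. The two fields are independent on $\overline O$. They are bracket generating on $O$, since the displayed sum and its repeated brackets with $\partial_1$ span $\partial_2,\dots,\partial_n$.

We claim there are $\varepsilon_0>0$ and $T$ such that every Lipschitz pair with

$$|\hat g_1-Z_1|\le\varepsilon_0\ \text{ on }M\setminus\overline Q_1,\qquad|\hat g_2-Z_2|\le\varepsilon_0\ \text{ on }Q_3 \tag{11}$$

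reaches all of $M$ from $x_0$ within time $T$.

For small $\varepsilon_0$, $d\varphi(\hat g_1)$ has a uniform positive lower bound on $M\setminus Q_2$. So the flow of $\hat g_1$ carries every point into $\overline Q_2$ in bounded time. The flow of $\hat g_2$ then carries it in bounded time to the compact set $K=\{x^1=\frac52\}\cap\overline Q_{5/2}\subset O$. These motions can be reversed.

By the Chow–Rashevskii theorem, the minimal time from $x_0$ for $(Z_1,Z_2)$ within $O$ is finite and continuous. Lemma 4 with $U=O$ therefore shows that the perturbed pair reaches all of $K$ in bounded time. This proves the claim.

*Step 2: separating the fields.* Condition (4) fails wherever $Z_1=\pm Z_2$. We correct this by shortening the two fields on alternating thin slabs.

Choose a smooth $\zeta:M\to[0,1]$, supported in $Q_5$, that vanishes on $\overline O$ and is positive on $\overline Q_4\setminus\overline O$. We may take $\varepsilon$ as small as we like. Everywhere on $M$,

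$$(1-\varepsilon^2\zeta)\,|\langle Z_1,Z_2\rangle|<1.$$

By compactness, the left side is at most $1-\beta$ for some $\beta\in(0,1)$. Put $\Lambda=\max_l\sup\|\nabla Z_l\|+\sup|d\zeta|$, and then choose

$$L\ge\max\{L_0(n,2,\beta,\Lambda),\,4\Lambda,\,1\},\qquad\delta=\varepsilon/L.$$

Fix a smooth $1$-periodic function $\chi_0$ with values in $[0,1]$, equal to $0$ on one open interval and to $1$ on another. Let $I_0,I_1\subset\mathbb R$ be the unions of the integer translates of these intervals. Set $\chi=\chi_0(x^2/\delta)$ and

$$g_1=(1-\varepsilon^2\chi\zeta)Z_1,\qquad g_2=\big(1-\varepsilon^2(1-\chi)\zeta\big)Z_2.$$

Here and below, $C$ is independent of $\varepsilon$ and $L$. For small $\varepsilon$,

$$\|\nabla g_l\|\le\Lambda+C\varepsilon^2/\delta\le L/4+C\varepsilon L<L.$$

Define

$$U_1=O\cup(M\setminus\overline Q_5)\cup\{x\in Q_6\setminus\overline Q_1:\ x^2/\delta\in I_0\},$$

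$$U_2=O\cup\{x\in Q_3:\ x^2/\delta\in I_1\}.$$

Both sets contain $x_0$. Both are connected: moving parallel to the $x^1$-axis joins each slab point of $U_1$ to the connected set $M\setminus\overline Q_5$, and each slab point of $U_2$ to $O$. The set $O$ meets slabs of both kinds.

On $U_1$ the pair $(g_1,g_2)$ equals $(Z_1,(1-\varepsilon^2\zeta)Z_2)$. On $U_2$ it equals $((1-\varepsilon^2\zeta)Z_1,Z_2)$. Thus (4) holds.

*Step 3: conclusion.* Let $h'$ be given by Theorem 1, and take the driftless data $(g_l(x_0),L)$, $l=1,2$. The smooth system $(g_1,g_2)$ is consistent. Every consistent pair satisfies $|\hat g_l-g_l|_{h'}\le\varepsilon$ on $U_l$.

Each point of $M\setminus\overline Q_1$ is within $C\delta$ of $U_1$: if it lies in $\overline Q_5$, increase $|x^2|$ by at most $\delta$. Each point of $Q_3$ is likewise within $C\delta$ of $U_2$. Since $|\hat g_l-g_l|_{h'}$ is $2L$-Lipschitz and $L\delta=\varepsilon$, we obtain $|\hat g_l-Z_l|\le C\varepsilon$ on the sets in (11). For small $\varepsilon$, Step 1 completes the proof.

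**Part (b).** If all $v_l$ vanish, the zero system is consistent and we are done. Otherwise, note that $v_l\ne0$ implies $L_l>0$, since $M$ has no nonzero parallel field. Choose $k$ maximizing $|v_l|/L_l$ among the indices with $v_l\neq0$. Let $g_k$ be the corresponding field of a consistent system.

Rotation by a right angle is parallel on an oriented surface. Hence multiplying a field by a constant $z\in\mathbb C$ multiplies its Lipschitz constant by $|z|$. Write $v_l=z_lv_k$. Then $|z_l|L_k\le L_l$, so the fields $\hat g_l=z_lg_k$ form a consistent system.

By the Poincaré–Hopf theorem, $g_k$ vanishes at some point $y$, and $y\ne x_0$. All the fields $\hat g_l$ vanish at $y$. By uniqueness of solutions, no trajectory from $x_0$ reaches $y$. ∎

### A.4 Proof of Theorem 4

Since $H(p)^2=\sum_{k\ge0}p^{2k}/(2k+1)$, the function $H$ is smooth on $[0,1)$, with $H\ge1$ and $H'\ge0$. Differentiating $pH^2=\operatorname{artanh}p$ gives

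$$H^2+2pHH'=\frac1{1-p^2}. \tag{12}$$

The map $\Phi(p)=pH(p)$ is a diffeomorphism of $[0,1)$ onto $[0,\infty)$.

**Part (a).** For $z\in\mathbb R^n$ and $\varrho\ge0$, define

$$\mathcal F(z,\varrho)=\Phi^{-1}(\varrho/|z|)\,z,\qquad\mathcal F(0,\varrho)=0.$$

This map is continuous and commutes with orthogonal transformations of $z$. We claim that

$$|\mathcal F(z,\varrho)-\mathcal F(z',\varrho')|\le\max\{|z-z'|,|\varrho-\varrho'|\}. \tag{13}$$

It suffices to bound the derivative by $1$ at points with $z\neq0$, along a segment with $|\dot z|\le1$ and $|\dot\varrho|\le1$. Put $s=|z|$ and $p=\Phi^{-1}(\varrho/s)$. The component of the derivative orthogonal to $z$ has squared length at most $p^2(1-\dot s^2)$. Differentiating $s\Phi(p)=\varrho$ shows that the component along $z$ is

$$\frac{d}{dt}(ps)=\frac{\dot\varrho+p^2H'\dot s}{H+pH'}. \tag{14}$$

By Cauchy–Schwarz and (12),

$$(\dot\varrho+p^2H'\dot s)^2\le\Big(\frac1{1-p^2}+p^2H'^2\Big)(1-p^2+p^2\dot s^2)=(H+pH')^2(1-p^2+p^2\dot s^2). \tag{15}$$

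The two squared components therefore sum to at most $1$. This proves (13).

For $v_l=0$, take $\hat g_l=0$. For $v_l\ne0$, put

$$\hat g_l(x)=L_l\,\mathcal F\Big(\frac{g_l(x)}{\kappa L_l},\ \Big(H(\kappa)\frac{|v_l|}{L_l}-d(x_0,x)\Big)_+\Big).$$

Both arguments of $\mathcal F$ are $1$-Lipschitz, and $\mathcal F$ commutes with parallel transport. By (13), $\hat g_l$ is $L_l$-Lipschitz. At $x_0$ we have $p=\kappa$, so $\hat g_l(x_0)=v_l$.

The system is thus consistent, and all its fields vanish wherever $d(x_0,\cdot)\ge H(\kappa)r_0$. By uniqueness of solutions, no such state is reached.

**Part (b).** Let $0<R_1<H(\kappa)$. Choose $\kappa'<\kappa$ with $R:=H(\kappa')>R_1$.

*Step 1: the equality case.* Equality holds in (15) when $\dot\varrho=-1$ and $\dot s=-(1-p^2)H'(p)$. Accordingly, solve

$$\dot s=-(1-p^2)H'(p),\qquad p=\Phi^{-1}\Big(\frac{R-t}s\Big),\qquad s(0)=1/\kappa'.$$

By (12), $|\dot s|\le p/2$ and $|\dot s|\Phi(p)\le p^2/2$. Hence $s\Phi'(p)\dot p=-1+|\dot s|\Phi(p)<0$. So $p\le\kappa'$ and $s\ge(R-t)/\Phi(\kappa')$, and the solution exists on $[0,R)$.

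On $[0,R_1]$ put $\omega=\sqrt{1-\dot s^2}/s$ and $F=ps>0$. By (14) and equality in (15),

$$\dot F=-\sqrt{1-\omega^2F^2},\qquad F(0)=1,\qquad\omega F\le\kappa'<1. \tag{16}$$

Extend $s$ from $[0,R_1]$ to a smooth positive function on $\mathbb R$ with $|\dot s|<1$. Extend $\omega$ by the same formula times a cutoff. Then $\omega$ has compact support and $\dot s^2+\omega^2s^2\le1$.

*Step 2: the manifold.* On $\mathbb R\times(\mathbb R/2\pi\mathbb Z)$, take $x_0=(0,0)$ and, for small $\delta>0$,

$$h_\delta=A^2dt^2+\delta^2d\vartheta^2,\qquad A=1+\delta\,\omega(t)\sin\vartheta.$$

The orthonormal frame $e_1=\partial_t/A$, $e_2=\partial_\vartheta/\delta$ is parallel along the circles $t=\text{const}$. It also satisfies

$$\nabla_{e_1}e_1=-\frac{\omega\cos\vartheta}Ae_2,\qquad\nabla_{e_1}e_2=\frac{\omega\cos\vartheta}Ae_1.$$

Take the driftless data $v_l=e_l(x_0)$ and $L_l=1$ for $l=1,2$, so that $r_0=1$. The fields $g_l=\kappa's(t)e_l$ have these values at $x_0$. For small $\delta$ they satisfy $\|\nabla g_l\|\le\kappa'/A\le\kappa$, so the hypothesis of (a) holds.

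*Step 3: every consistent $\hat g_1$ points forward.* Put $c_0=\frac12\min_{[0,R_1]}F$. We claim that for small $\delta$, every consistent $\hat g_1$ has $\langle\hat g_1,e_1\rangle\ge c_0$ on $\{0\le t\le R_1\}$.

Suppose this fails along a sequence $\delta\to0$. Write the offending fields as complex functions $z_\delta(t,\vartheta)$ in the frame $(e_1,e_2)$. They vary by at most $\pi\delta$ on each circle. Almost everywhere, they satisfy $|\dot z_\delta-i\omega z_\delta|\le1$ on the line $\vartheta=0$ and $|\dot z_\delta+i\omega z_\delta|\le1$ on the line $\vartheta=\pi$.

A subsequence thus converges uniformly on $\{0\le t\le R_1\}$ to a Lipschitz function $z(t)$ with $z(0)=1$. Both inequalities pass to the weak-$*$ limit. The parallelogram law gives

$$|\dot z|^2+\omega^2|z|^2\le1.$$

So $\operatorname{Re}\dot z\ge-\sqrt{1-\omega^2(\operatorname{Re}z)^2}$ almost everywhere. The right side of (16) is Lipschitz near the graph of $F$, so scalar comparison yields $\operatorname{Re}z\ge F\ge2c_0$. This contradiction proves the claim.

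*Step 4: reachability.* On the circle $t=0$, every consistent $\hat G$ is within $O(\delta)$ of the frame $(e_1,e_2)$. The system therefore reaches the whole circle in bounded time. By Step 3, every point with $t=R_1$ flows backward along $\hat g_1$ to this circle in bounded time. Both bounds are uniform over $\mathcal D_{con}$.

Hence, for some $T$, the GRS contains the circle $t=R_1$. Its distance from $x_0$ is at least $(1-\delta\max|\omega|)R_1$, which can be made arbitrarily close to $H(\kappa)$. ∎
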